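\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}

\title{Limits of Constant-Stepsize Inference in Markovian LSA:\\
Optimality of Extrapolation and a Quadratic Price for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
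\maketitle

\begin{abstract}
Confidence intervals built from constant-stepsize linear stochastic approximation (LSA) with Markovian data are centered at a biased point. Richardson--Romberg (RR) extrapolation shrinks the bias but leaves the intervals inconsistent. We determine what it costs to repair this in dimension $d$.

First, we allow any function of the complete paths of $M$ runs with stepsizes $\alpha_1,\dots,\alpha_M$. For $M\le d$ and mixing time $\tau\ge5(M+1)$, the minimax asymptotic error has order $\prod_m\min\{1,\alpha_m\tau\}$. Hence RR extrapolation is optimal among all such procedures. With $d+1$ randomly initialized runs the error drops to zero.

Second, we allow any recursion that forgets its past quickly, followed by averaging and any continuous read-out. Consistency for even one coordinate then requires exactly $d(d+1)$ averages, as many as the plug-in estimator uses. This holds for data arbitrarily close to i.i.d., although one average suffices for i.i.d.\ data. It follows from an exact formula for general analytic targets, which also covers temporal difference learning, least squares and logistic regression.
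\end{abstract}

\section{Introduction}

Linear stochastic approximation (LSA) solves a $d$-dimensional linear system from a stream of noisy observations of its coefficients. Temporal difference (TD) learning and stochastic gradient descent for least squares are the main examples. With a constant stepsize, the iterates forget their past at a geometric rate. If the data are i.i.d., their average still converges to the exact solution $\theta^\ast$. If the data are Markovian, it generally converges to another point \cite{HCX22}.

Huo, Chen and Xie \cite{HCX24} proposed to exploit this fast forgetting for statistical inference. They run $M$ constant stepsizes on one data stream, combine the averages by Richardson--Romberg (RR) extrapolation, and form a confidence interval (CI) from batch means. The method needs $O(Md)$ memory and does well in their experiments. As they point out, however, the CI is not consistent: its width tends to zero while a residual bias remains. They leave open the justification of such intervals and the choice of $M$.

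There is an expensive way to be consistent. One can average the $d(d+1)$ coefficients themselves and solve the resulting system, as least-squares TD does \cite{BB96}. Is there a cheap way that keeps fast forgetting? One could try to extract more from the iterates, or to design a better recursion. We settle both possibilities.

\begin{itemize}
\item \emph{Arbitrary use of the iterates} (Theorem~\ref{thm:iterates}). With $M\le d$ runs, no function of the complete paths improves on the order of the RR bias in the worst case. With $d+1$ randomly initialized runs, the paths reveal the coefficients and consistency becomes possible.
\item \emph{Arbitrary recursions} (Theorem~\ref{thm:rank}). We find the exact number of time averages of a fast-forgetting recursion that are needed to estimate an analytic target consistently. It is the dimension of the span of the gradients of the target. For one coordinate of the LSA or TD solution it equals $d(d+1)$, however weak the dependence. For logistic regression it is unbounded already in dimension one.
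\end{itemize}

Thus an averaging procedure for Markovian LSA can have any two of the following properties, but not all three: fast forgetting, fewer than $d(d+1)$ averages, and consistency. Constant-stepsize LSA has the first two. The plug-in estimator has the first and third. LSA with diminishing stepsizes has the last two.

\subsection{Related Work}

Expansions of the stationary bias, and its reduction by RR extrapolation, were developed in \cite{DDB20} for stochastic gradient descent and in \cite{HCX22} for Markovian LSA. The work in \cite{LM23,AG24,HZCX24} studies the bias caused by Markovian data further, including for nonlinear recursions. The work in \cite{LNS25} gives moment bounds for extrapolated Markovian LSA. These papers analyze particular estimators. We know of no earlier work showing that the residual bias is unavoidable for all procedures.

Closest to our question are \cite{HCX24} and the recent paper \cite{ZZS26}, which proves a functional central limit theorem and builds self-normalized confidence regions. At fixed stepsizes those regions cover the extrapolated stationary mean. Coverage of $\theta^\ast$ is obtained there by shrinking the stepsizes with the horizon. Consistent inference with diminishing stepsizes and Markovian data is developed in \cite{LLZ23,SSMN25}.

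Our first theorem is a statement about identification. It is akin to the failure of identification in triangular models with random coefficients \cite{HHM17}, although the construction is different. Our second theorem resembles elicitation complexity, which counts the intermediate quantities needed to obtain a functional \cite{LPS08,FK15}. Comparing level sets with mixtures is a basic idea of that literature, and \cite{CFMW17} shows that several i.i.d.\ observations can lower the count sharply. In our setting mixtures are excluded by the mixing assumption, and we reach them by analytic continuation. Bounds on the number of memory states of an estimator, a different resource, are surveyed in \cite{BOS23}.

\section{Problem Setup}

A \emph{problem} consists of a Markov chain $(x_t)$ on a Borel space, with kernel $P$ and stationary distribution $\pi$, and of maps $A$ and $b$ with values in $\R^{d\times d}$ and $\R^d$. Write $\bar A=\E_\pi A$ and $\bar b=\E_\pi b$. The target is $\theta^\ast=-\bar A^{-1}\bar b$. For distinct stepsizes $\alpha_1,\dots,\alpha_M\in(0,1]$, the runs are
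\begin{equation}\label{eq:lsa}
\theta^{(m)}_{t+1}=\theta^{(m)}_t+\alpha_m\big(A(x_t)\theta^{(m)}_t+b(x_t)\big),\qquad m=1,\dots,M.
\end{equation}
Let $\Theta_t=(\theta_t^{(1)},\dots,\theta_t^{(M)})$. The initial value $\Theta_0$ may be random, and is independent of the data. Norms are Euclidean or operator norms unless stated otherwise.

\begin{assumption}\label{as:mix}
The chain is stationary, and $d_{\rm TV}\big(P^\tau(x,\cdot),P^\tau(x',\cdot)\big)\le1/4$ for all $x,x'$.
\end{assumption}

\begin{assumption}\label{as:bound}
For all $x$, we have $\|A(x)+I/2\|\le1/4$ and $\|b(x)\|\le1$.
\end{assumption}

Assumption~\ref{as:bound} makes every update a contraction. It is stronger than the Hurwitz condition of \cite{HCX24}, so our lower bounds also hold under that condition.

Given a nonempty set $\mathcal M$ of runs, the RR estimator is
\begin{equation}\label{eq:rr}
\sum_{m\in\mathcal M}h_m\cdot\frac1T\sum_{t=1}^T\theta_t^{(m)},
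\qquad h_m=\prod_{l\in\mathcal M\setminus\{m\}}\frac{\alpha_l}{\alpha_l-\alpha_m}.
\end{equation}
For $\mathcal M=\emptyset$ we take it to be zero. The \emph{asymptotic error} of a sequence of estimators $\hat\theta_T$ is
\[
\inf\big\{\epsilon>0:\ \PP(\|\hat\theta_T-\theta^\ast\|>\epsilon)\to0\text{ as }T\to\infty\big\}.
\]
It is zero exactly when the sequence is consistent.

\section{Optimality of RR Extrapolation}

RR extrapolation keeps one average per run and discards the rest. The paths contain much more, such as autocorrelations, higher moments and the joint fluctuations of the runs. We now let $\hat\theta_T$ be any measurable function of $\Theta_0,\dots,\Theta_T$. Let $\cE$ be the infimum, over such sequences, of the largest asymptotic error over all problems satisfying Assumptions~\ref{as:mix}--\ref{as:bound}. Put
\[
\Pi=\prod_{m=1}^M\min\{1,\alpha_m\tau\},\qquad c_M=\big(60(M+1)\big)^{-(M+1)}.
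\]

\begin{thm}[Inference from the iterates]\label{thm:iterates}
Let $d\ge2$ and $\tau\ge5(M+1)$.
\begin{enumerate}
\item The RR estimator with $\mathcal M=\{m:24\alpha_m\tau\le1\}$ has asymptotic error at most $4\cdot24^M\,\Pi$.
\item If $M\le d$, then for every law of $\Theta_0$,
\[
c_M\,\Pi\ \le\ \cE\ \le\ 4\cdot24^M\,\Pi .
\]
The same bounds hold for every $M$ if $\Theta_0=0$.
\item If $M\ge d+1$ and $\Theta_0$ has a density on $\R^{dM}$, then $\cE=0$.
\end{enumerate}
\end{thm}

Appendix~\ref{sec:proof-iterates} contains the proof. The constants do not depend on $d$, on $\tau$ or on the spacing of the stepsizes. Part 1 is a quantitative form of the bias reduction in \cite{HCX22}. The new content is the matching lower bound and the threshold $d+1$.

The lower bound rests on a blind spot. Each run filters the data with its own geometric kernel. We construct a short input pattern that all $M$ filters annihilate but whose sum is not zero. Between such patterns, the first coordinate of every run sits at zero, although $\theta^\ast_1\ne0$. A change in the first column of $A$ at those times moves the target and leaves the iterates alone. If $M\le d$, a small amount of noise also hides what the initial condition would reveal.

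\begin{cor}[Confidence intervals]\label{cor:ci}
Let $d\ge2$, $\tau\ge5(M+1)$ and $q<1/4$. Consider intervals for $\theta_2^\ast$ computed from $\Theta_0,\dots,\Theta_T$, and problems satisfying Assumptions~\ref{as:mix}--\ref{as:bound}.
\begin{enumerate}
\item Let $\Theta_0=0$ and fix any $T$. If an interval has coverage at least $1-q$ on every problem, then on some problem its length is at least $2c_M\Pi$ with probability at least $1/2-2q$.
\item Let $M\le d$, with any law of $\Theta_0$. No sequence of intervals has, on every problem, both limiting coverage at least $1-q$ and length tending to zero in probability.
\end{enumerate}
\end{cor}

Part 1 holds at every horizon, so it also constrains stepsizes tuned to $T$. For fixed $M$, runs started at zero can give uniformly valid intervals of length $O(T^{-1/2})$ only if $\Pi=O(T^{-1/2})$. This is the same condition that brings the RR bias down to that scale.

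\section{Inference with Arbitrary Fast-Forgetting Recursions}

Theorem~\ref{thm:iterates} leaves open whether another recursion could do better, or whether very weak dependence is harmless. We now allow any recursion and any analytic target, and require that the outputs be averaged. Some restriction on the use of the outputs is needed. Otherwise a recursion could emit one randomly chosen coefficient and its index at each step, and the plug-in estimator could be rebuilt afterwards.

\subsection{Data, Targets and Procedures}

\paragraph*{Data}
Let $\cY$ be a finite set of labels, and let $x_t=(y_t,w_t)\in\cY\times[0,1]$. The coordinate $w_t$ represents the rest of a large state space. For $\eta\in(0,1)$, let $\cP_\eta$ be the set of kernels whose density with respect to the uniform distribution takes values in $[1-\eta,1+\eta]$. All chains are stationary. For $\eta\le1/4$ they satisfy Assumption~\ref{as:mix} with $\tau=1$, and they approach an i.i.d.\ sequence as $\eta\to0$.

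\paragraph*{Targets}
Let $g:\cY^2\to\R^p$ and $\bar g(P)=\E_P\,g(y_0,y_1)$. The target is the real number $\psi(\bar g(P))$. Call a function $\kappa:\cY^2\to\R$ \emph{balanced} if it sums to zero and its two marginals are equal.

\begin{assumption}\label{as:target}
The vectors $\sum_{y,y'}\kappa(y,y')g(y,y')$, with $\kappa$ balanced, fill $\R^p$. The function $\psi$ is real analytic on a convex open set $U\subset\R^p$ that contains the closure of $\bar g(\cP_\eta)$.
\end{assumption}

The first condition says that the $p$ moments can vary freely. Define
\[
\rank\psi=\dim\operatorname{span}\{\nabla\psi(a):a\in U\}.
\]
This is the number of linear combinations of the moments on which $\psi$ depends.

\paragraph*{Procedures}
A \emph{recursion with $k$ outputs} is a sequence of measurable maps $F_n$ from $n$ observations and $n$ independent uniform random seeds to $\R^k$, with $F_0=0$. Write $F_n(t)$ for its value on the observations and seeds of times $t-n+1,\dots,t$. This is the output at time $t$ of a run started $n$ steps earlier. We place no limit on memory or computation, and the recursion sees the whole state $x_t$.

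\begin{definition}\label{def:forget}
A recursion is \emph{fast-forgetting} if there are finite numbers $\delta_n$ with $n\delta_n\to0$ such that
\[
\big(\E_P\|F_{n'}(t)-F_n(t)\|^2\big)^{1/2}\le\delta_n
\qquad\text{for all }n'\ge n\ge0\text{ and }P\in\cP_\eta .
\]
\end{definition}

Under Assumption~\ref{as:bound}, the runs \eqref{eq:lsa} from a fixed initial value satisfy this with geometrically decaying $\delta_n$. So does any scheme with momentum, several timescales, delays or a replay buffer, provided that it is exponentially stable in mean square uniformly over $\cP_\eta$. The estimator is
\[
G(\bar F_T),\qquad \bar F_T=\frac1T\sum_{t=1}^TF_t(t),
\]
where $G:\R^k\to\R$ is continuous. RR extrapolation is the case where $F$ lists the iterates and $G$ is linear.

\subsection{The Number of Averages Needed for Consistency}

\begin{thm}[Rank theorem]\label{thm:rank}
Let $\eta\in(0,1)$ and let Assumption~\ref{as:target} hold. The following are equivalent.
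\begin{enumerate}
\item There are a fast-forgetting recursion with $k$ outputs and a continuous map $G$ such that $G(\bar F_T)\to\psi(\bar g(P))$ in probability for every $P\in\cP_\eta$.
\item $k\ge\rank\psi$.
\end{enumerate}
\end{thm}

Appendix~\ref{sec:proof-rank} contains the proof. The plug-in estimator attains $k=\rank\psi$. So no computation inside a fast-forgetting recursion saves even one average. If $k<\rank\psi$, then for some $P\in\cP_\eta$ the estimator converges to a wrong value, and every interval of vanishing length around it has coverage tending to zero. The theorem does not bound the size of this error, which may be small.

The main step is that \emph{a procedure that determines a target also determines its derivatives}. To see why, let a hidden sign switch the data between two nearby laws, with correlation $\rho$ between consecutive signs. The second-order response of the averages is a power series in $\rho$. Consistency constrains this series for small $\rho$, and hence constrains all its coefficients. Fast forgetting lets us sum the coefficients. This corresponds to $\rho=1$, where the data are a mixture of the two laws. Averages are linear under mixtures, so all the curvature of $\psi$ must come from the read-out. Iterating this argument shows that the averages locally determine every moment on which $\psi$ depends.

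\section{Special Cases}

In the first three cases below the target is a single contrast $c^\top\theta^\ast$, with any fixed $c\ne0$.

\begin{proposition}\label{prop:cases}
Assumption~\ref{as:target} holds for every $\eta\in(0,1)$ in the following cases, with the stated rank.
\begin{enumerate}
\item \emph{LSA.} Let $\cY$ consist of $d^2+d+1$ affinely independent pairs $(A,b)$ satisfying Assumption~\ref{as:bound}. Then $\rank\psi=d(d+1)$.
\item \emph{Linear TD.} Let $y=(\phi,r)\in\{\pm e_1,\dots,\pm e_d\}\times\{\pm1\}$ list the feature and the reward, and let $\gamma\in(0,1)$. For a transition $y\to y'$, let $A=\phi(\gamma\phi'-\phi)^\top$ and $b=r\phi$. Then $\rank\psi=d(d+1)$.
\item \emph{Least squares.} Let $y=(\phi,r)$, $A=-\phi\phi^\top$ and $b=r\phi$. Take $\cY\subset\R^d\times\R$ so that these pairs affinely span all pairs of a symmetric matrix and a vector. Then $\rank\psi=d(d+3)/2$.
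\item \emph{Logistic regression.} Let $y=(\phi,r)$, where $r\in\{0,1\}$ and the scalar covariate $\phi$ takes $K$ distinct positive values. Let the target be the minimizer of the stationary logistic loss. Then $\rank\psi\ge K-1$.
\end{enumerate}
\end{proposition}

Appendix~\ref{sec:proof-cases} contains the proof. The averages of $M$ LSA runs are $Md$ numbers. By the first case, no continuous extrapolation rule, linear or not, is consistent with $M\le d$, even when $\tau=1$. By the last case, no fixed number of averages works for all covariate distributions in one-dimensional logistic regression.

These results agree with the zero-bias examples of \cite{HCX24}. Each of those assumes an exact independence or conditional-mean property of the noise, and $\cP_\eta$ imposes none. Such structure therefore cannot be replaced by a bound on the strength of the dependence, however small.

\section{Conclusion}

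The inconsistency of constant-stepsize inference under Markovian data cannot be repaired cheaply. With at most $d$ runs, RR extrapolation already has the best possible order of worst-case error. Among all fast-forgetting recursions with averaged outputs, consistency requires as many averages as the plug-in estimator. A consistent method with $O(d)$ averages must therefore lengthen its memory as data accumulate, or use structure in the noise.

Two questions remain. The constants in Theorem~\ref{thm:iterates} differ by a factor $M^{O(M)}$, and we have not determined the minimax error when $M$ is large compared with $\tau$. It would also be useful to bound the error in Theorem~\ref{thm:rank} from below in terms of $k$ and $(\delta_n)$.

\appendix

\section{Properties of Markovian LSA}

\paragraph*{Stability}
Assumption~\ref{as:bound} gives $\|A(x)\|\le3/4$, $\|\bar A^{-1}\|\le4$ and $\|\theta^\ast\|\le4$. For $\alpha\in(0,1]$, the matrix $I+\alpha A(x)$ is invertible and has norm at most $1-\alpha/4$. Hence $\|\theta_t\|\le\max\{\|\theta_0\|,4\}$. Starting the recursion at time $-\infty$ gives a bounded stationary solution, to which every run converges geometrically. By the ergodic theorem, the time average of a run converges to the mean of this solution. We denote that mean by $\theta^\ast+f(\alpha)$.

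\paragraph*{Asymptotic Bias}
The next lemma follows the stationary-equation method of \cite{HCX22}. We prove it to obtain explicit constants.

\begin{lemma}\label{lem:bias}
Let $\varrho=1/(12\tau)$. On $(0,\varrho]$, the function $f$ agrees with a function that is analytic near the complex disc $|\alpha|\le\varrho$, vanishes at $0$, and has norm at most $4$ on that disc.
\end{lemma}

\begin{proof}
We use vector measures with the variation norm. If $\mu$ has total mass zero, then $\mu P^\tau=\int\mu(dx)(P^\tau(x,\cdot)-\pi)$ has norm at most $\|\mu\|/2$. So $\mathcal R=\sum_{j\ge1}P^j$ has norm at most $2\tau$ on such measures.

For the stationary solution let $\mu(dx)=\E[(\theta_t-\theta^\ast)\one\{x_t\in dx\}]$. Put $e(x)=A(x)\theta^\ast+b(x)$, so that $\|e\|\le4$ and $\E_\pi e=0$. The Markov property gives
\[
\mu=\big(\mu+\alpha(A\mu+e\pi)\big)P .
\]
Write $\mu=f(\alpha)\pi+\mu_0$, where $\mu_0$ has mass zero. Taking total masses shows that $A\mu+e\pi$ has mass zero. That is, $f(\alpha)=-\bar A^{-1}\int A\,d\mu_0$. Iterating the display gives $\mu_0=\alpha(A\mu+e\pi)\mathcal R$, or
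\[
\mu_0=\alpha\mathcal T\mu_0+\alpha(e\pi)\mathcal R,
\qquad
\mathcal T\mu_0=\Big(A\mu_0-A\bar A^{-1}\Big(\int A\,d\mu_0\Big)\pi\Big)\mathcal R .
\]
Here $\|\mathcal T\|\le(3/4+9/4)\cdot2\tau=6\tau$ and $\|(e\pi)\mathcal R\|\le8\tau$. Thus $\mu_0=\alpha(I-\alpha\mathcal T)^{-1}[(e\pi)\mathcal R]$. This expression is analytic for $|\alpha|<2\varrho$ and has norm at most $4/3$ for $|\alpha|\le\varrho$. Finally, $\|f(\alpha)\|\le3\|\mu_0\|$.
\end{proof}

\section{Delayed Proofs}

\subsection{Proof of Optimality of RR Extrapolation (Theorem~\ref{thm:iterates} and Corollary~\ref{cor:ci})}
\label{sec:proof-iterates}

\subsubsection{Upper Bounds}

For part 1, the case $\mathcal M=\emptyset$ follows from $\|\theta^\ast\|\le4$. Otherwise \eqref{eq:rr} converges to $\theta^\ast+\sum_{m\in\mathcal M}h_mf(\alpha_m)$. The sum is the value at $0$ of the polynomial interpolating $f$ at the nodes $\alpha_m\le\varrho/2$. Lemma~\ref{lem:bias} and Hermite's remainder formula give
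\[
\Big\|\sum_{m\in\mathcal M}h_mf(\alpha_m)\Big\|
=\Big\|\frac1{2\pi i}\oint_{|z|=\varrho}\frac{f(z)}z\prod_{m\in\mathcal M}\frac{\alpha_m}{\alpha_m-z}\,dz\Big\|
\le4\prod_{m\in\mathcal M}24\alpha_m\tau\le4\cdot24^M\Pi .
\]

For part 3, condition on the data. The map $\Theta_0\mapsto\Theta_t$ is affine and invertible, so $\Theta_t$ has a density. Almost surely, the first $d+1$ iterates are therefore affinely independent at every time. The increments in \eqref{eq:lsa} give the values of $\theta\mapsto A(x_t)\theta+b(x_t)$ at these points, and so determine $A(x_t)$ and $b(x_t)$. The plug-in estimator is then a function of the iterates, and it is consistent.

\subsubsection{Two Problems with Different Targets}

Let $\ell=\lfloor\tau/(5(M+1))\rfloor\ge1$, $L=(M+1)\ell$ and $r_m=1-\alpha_m/2$. Set $\beta_0=0$, and define $\beta_1,\dots,\beta_L$ by
\[
B(r)=\sum_{j=1}^L\beta_jr^{L-j}=2^{-M}(1+r+\dots+r^{\ell-1})\prod_{m=1}^M(r^\ell-r_m^\ell).
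\]
Then $B(r_m)=0$ for every $m$. Also $|\beta_j|\le2^{-M}\max_i\binom Mi\le1/2$.

Let $(J_t)$ be a stationary chain on $\{0,\dots,L\}$. From $0$ it moves to $1$ with probability $1/L$ and otherwise stays. From the other states it moves along $1\to2\to\dots\to L\to0$. Its stationary mass is $1/2$ at $0$ and $1/(2L)$ elsewhere. From any state, it is at $0$ after $L$ steps with probability at least $(1-1/L)^L\ge1/4$. Since $(3/4)^5<1/4$ and $5L\le\tau$, it satisfies Assumption~\ref{as:mix}.

Fix $\epsilon\in(0,1)$ and $0<\omega\le1/(8d)$. Let $\Xi_t\in\R^{(d-1)\times d}$ have i.i.d.\ entries uniform on $[-\omega,\omega]$. Let $\kappa_t\in\{\pm1/8\}$ be i.i.d., with $\PP(\kappa_t=1/8)=(1\pm\epsilon)/2$ in problem $\pm$. The three sequences are independent, and $x_t=(J_t,\kappa_t,\Xi_t)$. Writing $\theta=(u,v)\in\R\times\R^{d-1}$, define
\[
A(x_t)\theta+b(x_t)=
\begin{pmatrix}
-u/2+\beta_{J_t}\\[2pt]
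-v/2+\Xi_t\binom1v+\kappa_t\one\{J_t=0\}\,u\,e_1
\end{pmatrix}.
\]
Since $\|\Xi_t\|\le1/8$, both problems satisfy Assumptions~\ref{as:mix}--\ref{as:bound}. Their targets have
\[
\theta_1^\ast=\frac{B(1)}L=\frac1{M+1}\prod_{m=1}^M\frac{1-r_m^\ell}2,
\qquad \theta_2^\ast=\pm\frac{\epsilon}8\,\theta_1^\ast .
\]
We have $1-r_m^\ell\ge1-e^{-\alpha_m\ell/2}\ge\min\{1,\alpha_m\ell\}/3$ and $\ell\ge\tau/(10(M+1))$. Hence the two values of $\theta_2^\ast$ differ by
\begin{equation}\label{eq:gap}
\epsilon\,\theta_1^\ast/4\ \ge\ 4\epsilon\,c_M\Pi .
\end{equation}

The first coordinate obeys $u_{t+1}^{(m)}=r_mu_t^{(m)}+\alpha_m\beta_{J_t}$. Suppose $J_t=0$. A complete passage through $1,\dots,L$ that began at time $s\in[0,t-L]$ contributes $\alpha_mr_m^{t-s-L}B(r_m)=0$ to $u_t^{(m)}$. A passage already in progress at time $0$ contributes at most $r_m^{t-L}$ in absolute value. With $r_\ast=\max_mr_m<1$, we get
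\begin{equation}\label{eq:transient}
\one\{J_t=0\}\,|u_t^{(m)}|\le\big(|u_0^{(m)}|+2^L\big)r_\ast^t .
\end{equation}
If $\Theta_0=0$ and $J_0=0$, the left side is zero for all $t$.

\subsubsection{Coupling the Iterates}

\begin{lemma}\label{lem:couple}
The two problems can be coupled so that their iterates coincide at all times with probability at least
\begin{enumerate}
\item $1/2$, if $\Theta_0=0$;
\item $\frac34(1-\epsilon)^{t_0}$, if $M\le d$, for suitable $\omega$ and $t_0$ that do not depend on $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case use the same $J$ and $\Xi$ in both problems. On the event $J_0=0$, the variables $\kappa_t$ never affect the iterates.

Now let $M\le d$. Let $V_t$ be the $d\times M$ matrix with columns $\binom1{v_t^{(m)}}$ in problem $+$, and let $D_t$ be the determinant of its first $M$ rows. We first show that, for small enough $\omega$,
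\begin{equation}\label{eq:anti}
\PP\big(|D_t|\le a\mid\Theta_0,J,\kappa\big)\le Ca^{1/M}\qquad(t\ge M,\ 0<a<1),
\end{equation}
with $C$ independent of $t$, of $\epsilon$ and of the conditioning variables.

For $M=1$ we have $D_t=1$. For $M\ge2$, write $\Xi_s=(\zeta_s,\Xi_s')$, where $\zeta_s$ is the first column. Condition also on all entries of the matrices $\Xi_s$ except $X_i=(\zeta_{t-i})_i$, $1\le i\le M-1$. Each $v_t^{(m)}$ is affine in $X$, and the coefficient of $X_i$ is
\[
\alpha_m(r_mI+\alpha_m\Xi'_{t-1})\cdots(r_mI+\alpha_m\Xi'_{t-i+1})\,e_i .
\]
So $D_t$ is a polynomial in $X$ of degree at most $M-1$. Its coefficient of $X_1\cdots X_{M-1}$ is a fixed polynomial in $\Xi'_{t-1},\dots,\Xi'_{t-M+2}$ alone. When these matrices vanish, it is the determinant of the values at $\alpha_1,\dots,\alpha_M$ of
\[
1,\quad\alpha,\quad\alpha(1-\alpha/2),\quad\dots,\quad\alpha(1-\alpha/2)^{M-2}.
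\]
These polynomials have degrees $0,\dots,M-1$, so the determinant is nonzero. For small $\omega$ the coefficient is thus bounded away from zero. By equivalence of norms on polynomials of bounded degree, so is the conditional $L^2$ norm of $D_t$.

The Carbery--Wright inequality \cite{CW01} states that $\PP(|p(X)|\le a\|p(X)\|_{L^2})\le Cna^{1/n}$ for a nonzero polynomial $p$ of degree at most $n$ and $X$ uniform on a convex body. This proves \eqref{eq:anti}.

Choose $R$ with $\PP(\|\Theta_0\|\le R)\ge7/8$. On this event the iterates are uniformly bounded. When $D_t\neq0$, Cramer's rule and \eqref{eq:transient} give a row vector $\lambda_t$ with
\[
\lambda_t\binom1{v_t^{(m)}}=\one\{J_t=0\}\,u_t^{(m)}\quad\text{for all }m,
\qquad\|\lambda_t\|\le Cr_\ast^t/|D_t| .
\]

Use the same $\Theta_0$ and $J$ in both problems. Couple $\kappa_t^+$ and $\kappa_t^-$ to agree with probability $1-\epsilon$, independently over $t$. Given these variables, generate the pairs $(\Xi_t^+,\Xi_t^-)$ in order of time, as follows.
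\begin{itemize}
\item If $\kappa_t^+=\kappa_t^-$, take $\Xi_t^-=\Xi_t^+$.
\item Otherwise, couple $\Xi_t^-$ maximally with $\Xi_t^++(\kappa_t^+-\kappa_t^-)e_1\lambda_t$. Declare failure if the two differ or if $D_t=0$.
\end{itemize}
After a failure, or if $\|\Theta_0\|>R$, draw the matrices independently. Each $\Xi_t^\pm$ is uniform given everything generated before it, so both problems have the correct law. Until a failure their iterates coincide, by the choice of $\lambda_t$.

A uniform distribution on a cube and its translate are at total variation distance at most a constant times the shift. Condition on $\|\Theta_0\|\le R$ and on $\kappa_t^+=\kappa_t^-$ for all $t<t_0$, where $t_0\ge M$. By \eqref{eq:anti} with $a=r_\ast^{t/2}$, the probability of ever failing is at most
\[
\sum_{t\ge t_0}\E\min\{1,Cr_\ast^t/|D_t|\}\le C\sum_{t\ge t_0}\big(r_\ast^{t/2}+r_\ast^{t/(2M)}\big).
\]
This is at most $1/8$ for large $t_0$, uniformly in $\epsilon$. The coupling succeeds with probability at least $(7/8)^2(1-\epsilon)^{t_0}$.
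\end{proof}

To finish the proof of Theorem~\ref{thm:iterates}, take $\epsilon=1/2$. By \eqref{eq:gap} the targets are at least $2c_M\Pi$ apart. By Lemma~\ref{lem:couple}, with a positive probability independent of $T$, any estimator takes the same value in both problems. Its asymptotic error is therefore at least $c_M\Pi$ in one of them.

For Corollary~\ref{cor:ci}, take $\epsilon=1/2$ in part 1. In part 2, take $\epsilon$ so small that the coupling succeeds with probability at least $1/2$. When it succeeds, the two intervals are equal. A union bound shows that they contain both targets with probability at least $1/2-2q$ in part 1, and $1/2-2q-o(1)$ in part 2. Both claims now follow from \eqref{eq:gap}. \qed

\subsection{Proof of the Rank Theorem (Theorem~\ref{thm:rank})}
\label{sec:proof-rank}

Suppose first that $k\ge\rank\psi$. Let $\mathsf P$ be the orthogonal projection onto the span of $\nabla\psi(U)$. Since $U$ is convex, $\psi=\tilde\psi\circ\mathsf P$ for a continuous $\tilde\psi$ on $\mathsf PU$. Take $F_1=0$ and $F_n(t)=\mathsf Pg(y_{t-1},y_t)$ for $n\ge2$, viewed in $\R^k$. Let $G$ extend $\tilde\psi$ continuously from the closure of $\mathsf P\bar g(\cP_\eta)$. This recursion has $\delta_n=0$ for $n\ge2$, and the estimator is consistent.

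For the converse, assume statement 1. By Definition~\ref{def:forget}, $F_n(t)$ converges in $L^2$ as $n\to\infty$. The limit $F_\infty(t)$ is stationary and ergodic, and is within $\delta_t$ of $F_t(t)$ in $L^2$. Hence $\bar F_T$ converges in probability to $S(P)=\lim_n\E_PF_n$, and
\begin{equation}\label{eq:consistent}
G(S(P))=\psi(\bar g(P))\qquad\text{for all }P\in\cP_\eta .
\end{equation}

\subsubsection{Hiding the State}

For $N\ge1$ let $\cZ=\cY\times\{1,\dots,N\}$. Let $\cQ_N$ be the set of stochastic matrices $Q$ on $\cZ$ with $\big||\cZ|Q(z,z')-1\big|<\eta$ for all $z,z'$. It is an open convex subset of an affine space. Under $\E_Q$, the process $(z_t)_{t\in\mathbb Z}$ is the stationary chain with matrix $Q$, and $y_t$ is its first coordinate.

Let $f_n(y_{-n+1},\dots,y_0)$ be the integral of $F_n(0)$ over the seeds and over independent uniform $w_t$.

\begin{lemma}\label{lem:hide}
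For all $N$, all $Q\in\cQ_N$ and all $n'\ge n$, we have $\E_Q\|f_{n'}-f_n\|^2\le\delta_n^2$. Moreover, $S(Q)=\lim_n\E_Qf_n$ satisfies $G(S(Q))=\psi(\bar g(Q))$.
\end{lemma}

\begin{proof}
For $j\ge1$ and $x=(y,w)$, put $z^j(x)=(y,1+\lfloor N\{jw\}\rfloor)$, where $\{\cdot\}$ is the fractional part. Let $P_j\in\cP_\eta$ have density $|\cZ|Q(z^j(x),z^j(x'))$. Under $P_j$, the process $z^j(x_t)$ is a $Q$-chain, so $\bar g(P_j)=\bar g(Q)$.

For fixed labels, the density of $n$ consecutive observations is a fixed bounded periodic function of $(jw_1,\dots,jw_n)$. By the Riemann--Lebesgue lemma for periodic functions, it converges to its mean as $j\to\infty$, when tested against any integrable function. In the limiting law, the labels are those of the $Q$-chain and the $w_t$ are independent uniform variables.

The uniform i.i.d.\ law lies in $\cP_\eta$, so $F_n$ and $\|F_{n'}-F_n\|^2$ are integrable test functions. Thus $\E_{P_j}F_n\to\E_Qf_n$, and Jensen's inequality gives the first claim. Since $\|S(P_j)-\E_{P_j}F_n\|\le\delta_n$, we get $S(P_j)\to S(Q)$. The second claim follows from \eqref{eq:consistent} and the continuity of $G$.
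\end{proof}

\subsubsection{Response to a Perturbation}

A \emph{direction} is a matrix $H$ on $\cZ$ with zero row sums. We use the norm $\|H\|=|\cZ|\max|H(z,z')|/(1-\eta)$. If $\|H\|\le1$, then $|H|\le Q$ entrywise for all $Q\in\cQ_N$. In that case the scores
\[
\xi_t=H(z_{t-1},z_t)/Q(z_{t-1},z_t)
\]
are martingale differences bounded by one. For a finite set $I$ of nonpositive integers, let $\xi_I=\prod_{t\in I}\xi_t$. Below, $C$ depends only on $\eta$.

\begin{lemma}\label{lem:response}
Let $\|H\|\le1$, and let $\varphi$ be a real function of $z_{-n+1},\dots,z_0$ with $L^2(Q)$ norm $\|\varphi\|$. For $|s|<1-\eta$,
\begin{equation}\label{eq:series}
\E_{Q+sH}\,\varphi=\sum_Is^{|I|}\,\E_Q[\varphi\xi_I].
\end{equation}
For $l\ge1$, put $W_l(\varphi)=\sum_{t\le0}\E_Q[\varphi\,\xi_{t-l}\xi_t]$. Then, for $r\in\{1,2,3\}$ and $K\ge1$,
\begin{gather}
\sum_{|I|=r}|\E_Q[\varphi\xi_I]|\le Cn^{r/2}\|\varphi\|,\label{eq:deriv}\\
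\sum_{l\le K}|W_l(\varphi)|\le C\sqrt{Kn}\,\|\varphi\|,
\qquad
\sum_{l>2n}|W_l(\varphi)|\le C\eta^{n/2}\|\varphi\|.\label{eq:lags}
\end{gather}
\end{lemma}

\begin{proof}
For a row vector $\mu$, the vector $\mu H$ has sum zero and $\|\mu H\|_1\le\|\mu\|_1$. If $\mu$ has sum zero, then $\|\mu Q\|_1\le\eta\|\mu\|_1$, because $Q\ge(1-\eta)/|\cZ|$. So the classical perturbation series \cite{Sch68}
\[
\sum_{r\ge0}s^r\nu_r,\qquad\nu_r=\sum_{j_1,\dots,j_r\ge0}\pi_QHQ^{j_1}\cdots HQ^{j_r},
\]
converges absolutely for $|s|<1-\eta$. Here $\nu_0=\pi_Q$ is the stationary law of $Q$. The series has mass one, and $\nu_r=\nu_rQ+\nu_{r-1}H$. It is therefore the stationary law of $Q+sH$.

The individual terms of $\nu_r$ are the vectors $\mu_I(z)=\E_Q[\xi_I\one\{z_{-n}=z\}]$, with $I\subset(-\infty,-n]$ and $|I|=r$. Given $z_{-n}$, the likelihood ratio of the next $n$ states is $\prod_{t=-n+1}^0(1+s\xi_t)$. Multiplying the two expansions gives \eqref{eq:series}.

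For finitely supported coefficients, $\E_Q(\sum_{|I|=r}c_I\xi_I)^2\le\sum c_I^2$. To see this, group the terms by their largest index, use the orthogonality of martingale differences and $|\xi_t|\le1$, and induct on $r$. By duality,
\begin{equation}\label{eq:bessel}
\sum_{|I|=r}\big(\E_Q[\varphi\xi_I]\big)^2\le\|\varphi\|^2 .
\end{equation}

Next let $|I|\le3$ and $\min I=-a<-2n$. The contraction above gives $\|\mu_{I\cap(-\infty,-n]}\|_1\le\eta^{a-n-2}$. Also $\E_Q[|\varphi|\mid z_{-n}]\le\frac{1+\eta}{1-\eta}\|\varphi\|$, since each row of $Q$ is at most $\frac{1+\eta}{1-\eta}\pi_Q$. Hence $|\E_Q[\varphi\xi_I]|\le C\eta^{a/2}\|\varphi\|$. For each $a$ there are $O(a^2)$ such sets, so together they contribute at most $C\eta^{n/2}\|\varphi\|$. This proves the second bound in \eqref{eq:lags}.

The interval $[-2n,0]$ contains at most $(2n+1)^r$ sets of size $r$, and at most $K(2n+1)$ pairs at distance at most $K$. The other two bounds follow from \eqref{eq:bessel} and the Cauchy--Schwarz inequality.
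\end{proof}

\subsubsection{A Sum Rule}

We now add a hidden sign $\sigma\in\{\pm1\}$. Given $Q\in\cQ_N$ and $\|H\|\le1/2$, define
\[
Q_{s,\rho}\big((z,\sigma),(z',\sigma')\big)=\big(Q(z,z')+s\sigma'H(z,z')\big)\frac{1+\rho\sigma\sigma'}2 .
\]
For small $s$ and $\rho$, this matrix lies in $\cQ_{2N}$. Under $Q_{0,\rho}$, the signs are independent of the $Q$-chain $(z_t)$, are centered, and satisfy $\E[\sigma_{t-l}\sigma_t]=\rho^l$.

For small $s\ne0$, let $n(s)$ be the power of two in $[s^{-2},2s^{-2})$. The next lemma shows that one sequence of coefficients governs both the curvature of a stationary mean and its response to weak hidden dependence.

\begin{lemma}\label{lem:sum}
Let $\varphi_n$ be real functions of $y_{-n+1},\dots,y_0$, with $\varphi_0=0$. Suppose that $\|\varphi_{n'}-\varphi_n\|_{L^2(Q)}\le\delta'_n=o(1/n)$ for all $n'\ge n$, all $N$ and all $Q\in\cQ_N$. Then $\Lambda(Q)=\lim_n\E_Q\varphi_n$ is $C^1$ on each $\cQ_N$.

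For each $Q$ and $\|H\|\le1/2$, there are numbers $W_l=O(\sqrt l)$ such that, as $s\to0$,
\begin{align}
\Lambda(Q+sH)&=\Lambda(Q)+s\,D\Lambda(Q)[H]+s^2\sum_{l\le2n(s)}W_l+o(s^2),\label{eq:sum1}\\
\Lambda(Q_{s,\rho})&=\Lambda(Q)+s^2\sum_{l\ge1}\rho^lW_l+o(s^2).\label{eq:sum2}
\end{align}
The first expansion is uniform in $H$. The second holds for each sufficiently small $\rho$.
\end{lemma}

\begin{proof}
In this proof $n$ and $n'$ range over powers of two. Put
\[
a_n=\sum_{n'\ge n}\sqrt{n'}\,\delta'_{n'}=o(n^{-1/2}),
\qquad
b_n=\delta'_0+\sum_{n'<n}(n')^{3/2}\delta'_{n'}=o(n^{1/2}).
\]
Let $\Lambda_n(Q)=\E_Q\varphi_n$, a smooth function of $Q$. Apply \eqref{eq:series} and \eqref{eq:deriv} to the differences $\varphi_{2n'}-\varphi_{n'}$, at every point of $\cQ_N$. With $r=1$, the derivatives $D\Lambda_n$ converge uniformly. So $\Lambda$ is $C^1$, and $\|D\Lambda-D\Lambda_n\|\le Ca_n$. With $r=3$, the third derivative of $\Lambda_n$ in any direction of norm at most one is at most $Cb_n$.

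Apply Taylor's formula to $\Lambda_n$ with $n=n(s)$. For $\|H\|\le1$ it gives
\begin{equation}\label{eq:taylor}
\Lambda(Q+sH)=\Lambda(Q)+s\,D\Lambda(Q)[H]+s^2\sum_{l\ge1}W_l(\varphi_n)+O\big(\delta'_n+|s|a_n+|s|^3b_n\big).
\end{equation}
The remainder is $o(s^2)$, uniformly in $H$.

Applying \eqref{eq:lags} to the same differences shows that $W_l=\lim_nW_l(\varphi_n)$ exists, that $W_l=O(\sqrt l)$, and that
\begin{equation}\label{eq:Wconv}
\sum_{l\le K}|W_l-W_l(\varphi_n)|\le C\sqrt K\,a_n .
\end{equation}
For $K=2n$ the right side tends to zero. Also $\sum_{l>2n}|W_l(\varphi_n)|\le C\eta^{n/2}\delta_0'$. This proves \eqref{eq:sum1}.

For \eqref{eq:sum2}, apply \eqref{eq:taylor} at $Q_{0,\rho}$ in the direction $\partial_sQ_{s,\rho}$. This direction has norm $(1+|\rho|)\|H\|\le1$ and scores $\sigma_t\xi_t$. We have $\Lambda(Q_{0,\rho})=\Lambda(Q)$. The linear term vanishes because the signs are centered and independent of $(z_t)$. The quadratic coefficient is $\sum_l\rho^lW_l(\varphi_n)$, which converges to $\sum_l\rho^lW_l$ by \eqref{eq:Wconv}.
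\end{proof}

\subsubsection{Derivatives of Determined Targets Are Determined}

Lemma~\ref{lem:sum} applies to each coordinate of $S$, by Lemma~\ref{lem:hide}. It also applies to each coordinate of $\bar g$, using the functions $g(y_{-1},y_0)\one\{n\ge2\}$.

The derivative $D\bar g(Q)$ maps onto $\R^p$ at every $Q$. Indeed, let $\kappa$ be balanced. For small $s$, the function $\pi_Q(z)Q(z,z')+s\kappa(y,y')/N^2$ is a positive law on $\cZ^2$ with equal marginals. It is thus the stationary pair law of a matrix in $\cQ_N$ that depends smoothly on $s$. Along this curve $\bar g$ has velocity $\sum\kappa g$, which is arbitrary by Assumption~\ref{as:target}.

Let $k_0\le k$ be the largest rank of $DS(Q)$, over all $N$ and all $Q\in\cQ_N$. Call $Q$ \emph{regular} if it attains this rank. The regular points form an open subset of each $\cQ_N$. The lift $Q\mapsto Q_{0,0}$ is affine and preserves $S$ and $\bar g$. It cannot lower the rank of $DS$, so the lift of a regular point is regular.

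Call a smooth function $\chi:U\to\R$ \emph{determined} if
\[
\ker DS(Q)\subset\ker D(\chi\circ\bar g)(Q)\qquad\text{at every regular }Q.
\]
Near a regular point, the constant rank theorem gives $C^1$ coordinates on the domain and on $\R^k$ in which $S$ is the map $(a,b)\mapsto(a,0)$. This has three consequences.
\begin{enumerate}
\item[(i)] The function $\psi$ is determined, because $\psi\circ\bar g=G\circ S$ does not depend on $b$.
\item[(ii)] If $\chi$ is determined, then $\chi\circ\bar g$ does not depend on $b$. So locally $\chi\circ\bar g=\Gamma\circ S$, for a $C^1$ function $\Gamma$ on an open subset of $\R^k$.
\item[(iii)] Let $H$ be a direction and let $H_0\in\ker DS(Q)$. There are $C^1$ curves $Q_\pm(s)$ through $Q$, with velocities $H\pm H_0$, such that $S(Q_+(s))=S(Q_-(s))$. One takes straight lines in the coordinates $(a,b)$.
\end{enumerate}

\begin{lemma}\label{lem:closure}
If $\chi$ is determined, then so is each partial derivative of $\chi$.
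\end{lemma}

\begin{proof}
Fix a regular $Q\in\cQ_N$, and write $S_0=S(Q)$ and $g_0=\bar g(Q)$. By (ii), $\chi\circ\bar g=\Gamma\circ S$ near the lift $Q_{0,0}$ in $\cQ_{2N}$. By lifting, the same identity holds near $Q$ in $\cQ_N$. Define, on all the sets $\cQ_{N'}$,
\[
\Lambda=\nabla\Gamma(S_0)^\top S-\nabla\chi(g_0)^\top\bar g .
\]
Lemma~\ref{lem:sum} applies to $\Lambda$, and the chain rule gives $D\Lambda(Q)=0$.

Fix $\|H\|\le1/2$ and a small $\rho$. By \eqref{eq:sum2}, both $S(Q_{s,\rho})-S_0$ and $\bar g(Q_{s,\rho})-g_0$ are $O(s^2)$. Expanding $\Gamma\circ S-\chi\circ\bar g=0$ to first order gives
\[
\Lambda(Q_{s,\rho})-\Lambda(Q)=o(s^2).
\]
By \eqref{eq:sum2} again, the coefficients of $\Lambda$ satisfy $\sum_l\rho^lW_l=0$ for all small $\rho$. Hence every $W_l$ is zero. This holds for every $H$, so \eqref{eq:sum1} yields
\[
\Lambda(Q')-\Lambda(Q)=o(\|Q'-Q\|^2)\qquad\text{as }Q'\to Q\text{ in }\cQ_N .
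\]

Let $\mathsf H$ be the Hessian of $\chi$ at $g_0$, viewed as a bilinear form. The last display and Taylor's formula for $\chi$ give
\[
\tfrac12\mathsf H\big(\bar g(Q')-g_0,\bar g(Q')-g_0\big)
=\Gamma(S(Q'))-\Gamma(S_0)-\nabla\Gamma(S_0)^\top(S(Q')-S_0)+o(\|Q'-Q\|^2).
\]
Apart from the remainder, the right side depends on $Q'$ only through $S(Q')$. Evaluate it on the two curves in (iii), subtract, divide by $s^2$ and let $s\to0$. We obtain
\[
\mathsf H\big(D\bar g(Q)[H],\,D\bar g(Q)[H_0]\big)=0
\]
for all $H$ and all $H_0\in\ker DS(Q)$. Since $D\bar g(Q)$ is onto,
\[
D(\partial_i\chi\circ\bar g)(Q)[H_0]=\mathsf H\big(e_i,D\bar g(Q)[H_0]\big)=0\qquad\text{for every }i.\qedhere
\]
\end{proof}

\subsubsection{Completing the Proof}

By (i) and Lemma~\ref{lem:closure}, all partial derivatives of $\psi$, of every order, are determined. Fix a regular $Q$ and $H_0\in\ker DS(Q)$, and let $v=D\bar g(Q)[H_0]$. Then $v^\top\nabla\psi$ vanishes at $\bar g(Q)$ together with all its derivatives. By analyticity it vanishes on $U$.

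Thus $\mathsf PD\bar g(Q)$ vanishes on $\ker DS(Q)$, with $\mathsf P$ the projection defined at the start of the proof. Since $D\bar g(Q)$ is onto, $\mathsf PD\bar g(Q)$ has rank equal to $\rank\psi$. Therefore $\rank\psi\le k_0\le k$. \qed

\subsection{Proof of the Special Cases (Proposition~\ref{prop:cases})}
\label{sec:proof-cases}

If $\sum_ya(y)=0$, then $\kappa(y,y')=a(y)+a(y')$ is balanced. So when $g$ depends only on $y$, the first condition of Assumption~\ref{as:target} holds as soon as the values of $g$ affinely span $\R^p$. This covers cases 1 and 3, with $g=(A,b)$. It also covers case 4, where $g$ lists the indicators of all labels but one. A set $\cY$ as in case 3 exists because the functions $1$, $\phi_i\phi_j$ $(i\le j)$ and $r\phi_i$ are linearly independent.

In case 2, again $g=(A,b)$, and $\sum_y\phi\phi^\top=4I$. For any matrix $E$, the balanced function $\phi^\top E\phi'$ is mapped to $(16\gamma E,0)$. For any vector $e$, the balanced function $r\phi^\top e+r'\phi'^\top e$ is mapped to a pair with second component $4|\cY|e$. So the first condition holds here too.

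In cases 1--3 we have $\psi(A,b)=-c^\top A^{-1}b$. Take $U=\{(A,b):A+A^\top\prec0\}$, with $A$ restricted to symmetric matrices in case 3. Every label has stationary mass at least $(1-\eta)/|\cY|$, and in case 2 stationarity gives $\bar A+\bar A^\top\preceq-2(1-\gamma)\E[\phi\phi^\top]$. Hence $U$ contains the closure of $\bar g(\cP_\eta)$.

Suppose that $(E,e)$ is orthogonal to all gradients of $\psi$. Then
\[
c^\top A^{-1}(EA^{-1}b-e)=0\qquad\text{on }U.
\]
The vectors $A^{-\top}c$ fill a set with nonempty interior, even for symmetric $A$. Taking $b=0$ gives $e=0$, and then varying $b$ gives $E=0$. So the rank is the full dimension $p$. This is $d(d+1)$ in cases 1 and 2, and $d(d+3)/2$ in case 3.

In case 4, let $U$ be the open simplex of label distributions $\nu$. Let $\varsigma(z)=1/(1+e^{-z})$ and $\mathsf h_\theta(\phi,r)=\phi(r-\varsigma(\phi\theta))$. The target $\psi(\nu)$ is the root of $\sum_y\nu(y)\mathsf h_\theta(y)=0$. The left side changes sign and has a negative derivative in $\theta$, so the root is unique and analytic in $\nu$. It takes every real value, as correctly specified models show.

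By implicit differentiation, the gradient of $\psi$ at $\nu$ is a nonzero multiple of $\mathsf h_{\psi(\nu)}$, modulo constant functions on $\cY$. The span of the functions $\mathsf h_\theta$ contains their derivatives $-\phi^2\varsigma'(\phi\theta)$. For the $K$ values of $\phi$, these decay at distinct exponential rates as $\theta\to\infty$, so they are linearly independent functions of $\theta$. The span thus has dimension at least $K$, and at least $K-1$ modulo constants. \qed

\end{document}
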